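# PivotRank: Which Display Rules Keep Online Ranking Unimodal?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online ranking of $L$ items on $K$ positions when the click model is unknown and every page must obey a display rule, such as group quotas. Without rules, UniRank obtains $O(L/\Delta\,\log T)$ regret by exploring around a leader. We show that flag matroids mark the limit of this approach. On every flag matroid, our algorithm PivotRank has $O(L/\Delta\,\log T)$ regret in the position-based and cascading models, where $\Delta$ is the smallest attractiveness gap. This holds although the best list may have of order $KL$ irredundant neighbors. When items are nearly tied, we prove that $K(L-K)$ logarithmic terms can be unavoidable. Any rule that is not a flag matroid, repeated on $m$ sections of a page, forces $\Omega(2^m\log T)$ regret on every algorithm that does not know the click model. For proportional quotas on three groups, floors alone or caps alone keep the regret polynomial in $L$, while imposing both makes it exponential.

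## 1. Introduction

A recommender system fills the $K$ positions of a page with items taken among $L$, observes the clicks, and tries to collect as many as possible over $T$ pages. Clicks depend on the whole page through a click model, such as the position-based model (PBM) or the cascading model (CM). *Generic* algorithms work without knowing this model. One of them is UniRank (Gauthier et al., 2022), which keeps a leader and compares items by exchanging them at random. A leader that no local change improves is optimal, so only $L-1$ comparisons are needed in the long run.

This argument takes for granted that every list may be displayed. Deployed systems have rules. They may limit the number of sponsored items, or give each group its share of every prefix of the list (Geyik et al., 2019). A rule can create local optima and forbid useful comparisons. We ask which rules preserve unimodality, and what regret a generic algorithm can achieve under a rule.

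Our main contribution is a dichotomy, summarized in Table 1.

- If the admissible lists form a *flag matroid*, one anytime generic algorithm, PivotRank, has $O(L/\Delta\,\log T)$ regret in PBM and CM. Checking every neighbor of the leader would give the bound $O(L\log L/\Delta\,\log T)$. PivotRank removes the factor $\log L$ by routing comparisons through shared random *pivots*.
- If they do not, repeating the rule makes the regret of every generic algorithm exponential, even when the users follow PBM. This happens for ordinary proportional quotas, where an algorithm that knows the model has polynomial regret.

**Table 1.** Coefficient of $\log T$ in the regret. The meaning of $\Delta$ depends on the row.

| Result | Rule | Model known? | Coefficient |
|---|---|---|---|
| Theorem 5.2 | any flag matroid | no | $O(L/\Delta)$ |
| Theorem 5.3 | a cap rule, with near ties | no | $\Theta(K(L-K)/\Delta)$ |
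| Corollary 5.5 | any other rule, $m$ sections | no | $\Omega(2^m)$ |
| Corollary 5.6 | proportional floors and caps | no | $\Omega(2^{L/6}L/\Delta)$ |
| UniRank (Gauthier et al., 2022) | none | no | $O(L/\Delta)$ |
| TopRank (Lattimore et al., 2018) | none | no | $O(KL/\Delta)$ |
| OMM (Kveton et al., 2014) | matroid | yes, no position effect | $O(L/\Delta)$ |
| CombUCB1 (Kveton et al., 2015a) | any | yes, PBM | $O(K^2L/\Delta)$ |

As a second contribution, we show that the separation between items is needed. Under caps and near ties, not knowing the click model costs a factor of order $K$.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 describes PivotRank, Section 5 states the bounds, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Work

BatchRank (Zoghi et al., 2017), TopRank, BubbleRank (Li et al., 2019) and UniRank are generic, but they compete with the sorted list and do not handle display rules. We borrow the click-difference statistic from TopRank and the identifiability assumption from UniRank. Exploration around a leader comes from Combes and Proutière (2014), and the separation of search from verification from Karnin (2016).

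Constrained bandits have been studied with a known reward model. This includes matroids (Kveton et al., 2014), linear and cascading rewards on general families (Kveton et al., 2015a,b), and fairness of exposure in PBM (Do et al., 2022). To our knowledge, no generic algorithm or generic lower bound was known under display rules.

Flag matroids and their greedy characterization are due to Gelfand and Serganova (1987), extending Gale (1968); see also Vince (2000) and Borovik et al. (2003). Celis et al. (2018) prove that greedy ranking is optimal under caps on disjoint groups. Ando and Yokoi (2026) use flag matroids as prefix constraints for offline ranking and rank aggregation. Lemma 3.2 and Proposition 3.3 below belong to this offline theory. We prove them for completeness and claim no novelty for them.

Choosing pivots by smallest random label is the min-hash idea of Broder (1997). Sharing random landmarks is standard in graph algorithms (Ullman and Yannakakis, 1991).

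## 3. Learning to Rank under Display Rules

A *list* $a=(a_1,\dots,a_K)$ consists of $K$ distinct items of $[L]$. Its prefix sets are $a[k]=\{a_1,\dots,a_k\}$. Undisplayed items have position $K+1$, and $i$ is *above* $j$ if its position is smaller. The list $(i\,j)a$ is obtained by exchanging the names $i$ and $j$.

A *rule* is a non-empty family $\mathcal F$ of *admissible* lists. The learner is given one admissible list and can test membership in $\mathcal F$. At each round it displays some $a\in\mathcal F$ and observes clicks $c_x\in\{0,1\}$, with $c_x=0$ for undisplayed items. Given the past, the law of the clicks depends only on $a$.

Let $\rho(a,k)$ be the click probability at position $k$. We write
$$\mu_a=\sum_{k=1}^K\rho(a,k),\qquad \Delta_a=\max_{b\in\mathcal F}\mu_b-\mu_a,\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{a(t)} .$$

### 3.1. Modeling Assumptions

**Assumption 3.1 (Total order).** The items carry an unknown strict total order $\succ$.

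The swap of $i$ and $j$ is *improving* at $a$ if $i$ is above $j$ and $j\succ i$. It is *admissible* if $(i\,j)a\in\mathcal F$.

**Assumption 3.2 (Monotone reward).** An improving swap never decreases $\mu$.

UniRank only assumes that the sorted list is optimal. That assumption says nothing once the sorted list is forbidden.

A *test* of $x$ and $y$ takes a list $a$ showing at least one of them, and displays $a$ or $(x\,y)a$ with probability $1/2$ each. It is *decisive* if $c_x\ne c_y$. For this test, let $d_{xy}(a)=\mathbb E[c_x-c_y]$ and $\delta_{xy}(a)=\mathbb P(c_x\neq c_y)$.

**Assumption 3.3 (Identifiability; Gauthier et al., 2022).** If $x\succ y$, then $d_{xy}(a)>0$ for every such $a$.

A model satisfying the three assumptions is *generic*. For $x\succ y$, put
$$\gamma_{xy}=\min_a \frac{d_{xy}(a)}{\delta_{xy}(a)},\qquad\text{and let}\qquad \varepsilon=\min_{x\succ y}\min_a d_{xy}(a).$$
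All the $\gamma_{xy}$ and $\delta_{xy}(a)$ are at least $\varepsilon$.

**Illustration 3.1 (PBM and CM).** Items have distinct attractiveness $\theta_x\in(0,1)$, and $\rho(a,k)=\chi(a,k)\theta_{a_k}$. In PBM, clicks are independent and $\chi(a,k)=\kappa_k$, with $1\ge\kappa_1\ge\dots\ge\kappa_K>0$. In CM, $\chi(a,k)=\prod_{m<k}(1-\theta_{a_m})$. We write $\theta_{xy}=\theta_x-\theta_y$.

**Lemma 3.1.** *PBM and CM are generic for the order given by $\theta$. If $x\succ y$ and the higher of the two is at position $k$ in $a$, then $d_{xy}(a)\ge\chi(a,k)\theta_{xy}/2$. Moreover, $\gamma_{xy}\ge\theta_{xy}/2$.*

### 3.2. Unimodal Rules

A *top set* consists of the $n$ best items, for some $n$. A list $a$ *dominates* $b$, written $a\trianglerighteq b$, if $|a[k]\cap U|\ge|b[k]\cap U|$ for every $k$ and every top set $U$. This is a partial order, and an improving swap moves strictly upward in it.

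A *contender* is an admissible list dominated by no other admissible list. The rule is a **flag matroid** if every order on the items has exactly one contender.

**Lemma 3.2 (Unimodality).** *The following are equivalent.*

*(a) $\mathcal F$ is a flag matroid.*

*(b) For every order, exactly one admissible list has no admissible improving swap.*

*(c) For every order, some admissible list is optimal in all PBMs with that order.*

*In this case the list in (b), denoted $a^*$, is optimal in every generic model with that order.*

A *quota rule* partitions the items into groups. For each group $G$ and each $k$, it imposes an integer *floor* or *cap*, or both, on $|a[k]\cap G|$.

**Proposition 3.3.** *The following rules are flag matroids whenever they are non-empty:*

*(i) the displayed set must be a basis of a given matroid;*

*(ii) quotas with caps only;*

*(iii) quotas with floors only;*

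*(iv) quotas with two groups.*

## 4. PivotRank Algorithm

In this section $\mathcal F$ is a flag matroid. PivotRank keeps an admissible *leader* $a$ and is given in Algorithm 1. We first define its ingredients.

**Neighborhood.** Let $V_i(a)$ be the set of items $j$ such that $i$ is above $j$ and $(i\,j)a\in\mathcal F$. The *arcs* $(i,j)$ with $j\in V_i(a)$ form an acyclic graph. Its transitive reduction $H(a)$ keeps the arcs that are not implied by a longer path, so $|H(a)|\le KL$.

Two items $x,y\in\{i\}\cup V_i(a)$ are *testable at $i$*. Name them so that $y$ is not above $x$. Their test uses the lists
$$(i\,y)a\qquad\text{and}\qquad(x\,y)(i\,y)a .$$
When $x=i$, the second list is $a$ and the test is called *direct*.

**Lemma 4.1.** *Both lists are admissible. They agree with $a$ above $i$, and show $x$ or $y$ at the position of $i$. For each $m$, their prefix set of size $m$ is either $a[m]$, or $a[m]$ with $i$ replaced by $x$ or $y$.*

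**Statistics.** Let $N_{xy}$ count the past decisive tests of $x$ and $y$, and let $S_{xy}=-S_{yx}$ be the sum of $c_x-c_y$ over those tests. Put $f(t)=\log(t+2)+2\log\log(t+2)$. At round $t$, item $x$ is *confirmed over* $y$ if $N_{xy}\ge1$ and $S_{xy}\ge\sqrt{2N_{xy}f(t)}$.

**Pivots.** Each item receives, once and for all, an independent uniform label in $[0,1]$. The *pivot* of an arc $(i,j)$ is the item of smallest label in
$$Q_{ij}=\{x\in V_i(a)\setminus\{j\}:S_{xj}>0\}.$$
If $Q_{ij}$ is empty, the pivot is $i$. The arc is *settled* if $i$ or the pivot is confirmed over $j$.

**Algorithm 1 (PivotRank).** Start from any admissible leader. At round $t$, apply the first case that holds, making choices by any fixed convention.

1. *Refresh.* If some testable pair has $N_{xy}<\sqrt{f(t)}$, test it.
2. *Move.* If some arc $(i,j)$ has $S_{ij}\le0$, test it directly. If the test is decisive and leaves $S_{ij}<0$, replace $a$ by $(i\,j)a$.
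3. *Verify.* If some arc $(i,j)\in H(a)$ is unsettled, *serve* it by tossing a fair coin. On heads, test $i$ and $j$ directly. On tails, test the pivot and $j$ at $i$.
4. *Exploit.* Display $a$.

**Illustration 4.1 (Why pivots help).** Suppose items $x_k$ and $y_k$ may not appear above position $k$, and $x_K\succ y_K\succ\dots\succ x_1\succ y_1$ with equal gaps $\Delta$. Then $a^*=(x_1,\dots,x_K)$, and $H(a^*)$ consists of all $(x_m,y_k)$ with $k\le m$. The sum of $1/\theta_{ij}$ over these arcs has order $L\log L/\Delta$. However, many arcs ending at $y_k$ share a pivot, and one confirmation settles all of them.

## 5. Theoretical Analysis

The upper bounds follow the usual plan for unimodal bandits. We bound the time spent with a wrong leader, and then the cost of verifying the right one. The new difficulty is that one comparison may serve many arcs.

Below, $T\ge2$, and $M$ denotes a quantity bounded by a fixed polynomial in $L$ and $1/\varepsilon$. For an arc $(i,j)$ at $a^*$, let $\bar\Delta_{ij}$ be the largest $\Delta_b$ over the lists $b$ used to test $p$ and $j$ at $i$, for $p\in\{i\}\cup V_i(a^*)$ with $p\succ j$.

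**Theorem 5.1 (Generic models).** *On any flag matroid and in any generic model, PivotRank satisfies*
$$R(T)\le\sum_{(i,j)\in H(a^*)}\frac{6\,\bar\Delta_{ij}}{d_{ij}(a^*)\,\gamma_{ij}}\,\log T+M\sqrt{\log T}.$$

**Theorem 5.2 (PBM and CM).** *On any flag matroid, in PBM or CM, let $\Delta=\min_{x\ne y}|\theta_{xy}|$. Then PivotRank satisfies*
$$R(T)\le\min\Bigg\{\sum_{(i,j)\in H(a^*)}\frac{32}{\theta_{ij}},\ \ \frac{1500\,L}{\Delta}\Bigg\}\log T+M\sqrt{\log T}.$$

We turn to lower bounds. An algorithm is *uniformly good* on $\mathcal F$ if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every generic model with independent clicks. The first bound shows that near ties can make every arc costly.

**Theorem 5.3 (Near ties).** *Let $K<L$, and consider the following cap rule. Each item $k\le K$ may not appear above position $k$, and at most one item larger than $K$ is displayed. Let $0<g\le1/4$ and $0<\eta\le g/(25L^2)$. In the PBM with $\kappa\equiv1$ and*
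$$\theta_x=\tfrac12-g\,\mathbf 1\{x>K\}+\eta(1-x/L),$$
*every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{K(L-K)}{25\,g}.$$

Here $H(a^*)$ consists of all $(i,j)$ with $i\le K<j$, so PivotRank's coefficient is at most $32K(L-K)/g$. If one knows that clicks depend only on the item, the problem is a matroid bandit, with coefficient $O((L-K)/g)$ (Kveton et al., 2014).

The second bound applies to every rule.

**Theorem 5.4 (Every contender must be explored).** *Consider any rule, and any generic model with independent clicks and all $\rho(a,k)\in[1/8,1/2]$. Every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{b\text{ contender},\ \Delta_b>0}\frac{K}{10\,\Delta_b},$$
*and each term is at least $1/4$.*

Let $\mathcal F^m$ be the rule for a page of $m$ consecutive sections, each obeying $\mathcal F$ with its own copy of the items.

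**Corollary 5.5 (Dichotomy).** *If $\mathcal F$ is a flag matroid, so is $\mathcal F^m$, and PivotRank's coefficient in PBM and CM is $O(mL/\Delta)$. Otherwise, there is a PBM with $\Delta\ge1/(8mL)$ in which every uniformly good algorithm on $\mathcal F^m$ has $\liminf R(T)/\log T\ge(2^m-1)/4$.*

**Corollary 5.6 (Proportional quotas).** *Let $K=L$ be a multiple of 6, with three groups holding shares $p_G=1/2,\ 1/3,\ 1/6$ of the items. Require*
$$\lfloor kp_G\rfloor\le|a[k]\cap G|\le\lceil kp_G\rceil\qquad\text{for all }k\text{ and }G.$$
*There is a PBM with $\Delta=1/(4L)$ in which every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\big(2^{L/6}-1\big)\frac L\Delta .$$
*With the floors alone, or the caps alone, PivotRank's coefficient is at most $1500L/\Delta$.*

### 5.1. Discussion

**Remark 5.1 (Special cases).** Without a rule, $H(a^*)$ consists of UniRank's $L-1$ comparisons and $\bar\Delta_{ij}=\Delta_{(i\,j)a^*}$. Since $d_{ij}\ge\delta_{ij}\gamma_{ij}$, Theorem 5.1 gives UniRank's leading term with 6 in place of 8, under our stronger assumptions. Under quotas with $q$ groups, displayed items of the same group are joined by an arc. Each item then has at most one predecessor per group in $H(a^*)$, so $|H(a^*)|\le qL$.

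**Remark 5.2 (The order $L/\Delta$ is optimal).** Suppose position $k$ must hold item $2k-1$ or $2k$, with $\kappa\equiv1$ and equally spaced $\theta$ in $[1/4,1/2]$. This flag matroid consists of $L/2$ separate two-armed bandits. Each costs $\Omega(\log T/\Delta)$ (Lai and Robbins, 1985).

**Remark 5.3 (Reading Corollary 5.6).** These quotas are the conditions of Geyik et al. (2019). The obstruction resembles the Alabama paradox of apportionment: an item of the best admissible top three is missing from the best admissible top four.

The exponential cost disappears if PBM is known. All positive gaps in this instance are at least $1/(8L^2)$, so CombUCB1 on item-position pairs has coefficient $O(L^5)$. It also disappears with one item of slack. The three floors imply $|a[k]\cap G|<kp_G+2$, so running PivotRank on the floors exceeds each cap by at most one.

**Remark 5.4 (Small departures from PBM suffice).** An exponential bound persists in Corollary 5.6 for a much smaller class of users. It suffices that the algorithm handle the generic models that follow this PBM on the first $K-1$ positions, and differ from it by at most $1/(24L)$ on the last. See Appendix F.4.

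## 6. Conclusion

Generic online ranking stays unimodal exactly on flag matroids, and shared pivots preserve the $O(L/\Delta\,\log T)$ regret on all of them. Every other rule becomes exponentially hard under repetition, and proportional quotas already do so with three groups.

We have not optimized the constants or run experiments. The lower bounds are asymptotic, and the remainder in the upper bounds depends on $1/\varepsilon$, which is large when the last positions are rarely examined. We do not give matching upper bounds outside flag matroids.

## A. Organisation of the Appendix

Appendix B treats PBM and CM, and Appendix C treats flag matroids. Appendix D gathers the lemmas needed for the upper bounds, which are proved in Appendix E. Appendix F proves the lower bounds.

## B. Proof of Lemma 3.1 (PBM and CM Are Generic)

With $\kappa_{K+1}=0$, the rewards in PBM and CM are respectively
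$$\mu_a=\sum_{m=1}^K(\kappa_m-\kappa_{m+1})\sum_{x\in a[m]}\theta_x,\qquad \mu_a=1-\prod_{x\in a[K]}(1-\theta_x).\tag{1}$$
An improving swap replaces an item by a better one in some prefix sets and leaves the others unchanged. This gives Assumption 3.2.

Let the tested items have positions $k<\ell$. In PBM, put $w=\kappa_k+\kappa_\ell$. In CM, put $w=\chi(a,k)(1+\beta)$, where $\beta=\prod_{k<m<\ell}(1-\theta_{a_m})$ if $\ell\le K$, and $\beta=0$ otherwise. In both models, averaging over the two lists gives
$$d_{xy}(a)=\frac{w\,\theta_{xy}}2,\qquad \delta_{xy}(a)\le\mathbb E[c_x+c_y]\le\frac{w(\theta_x+\theta_y)}2\le w .$$
Since $w\ge\chi(a,k)>0$, the remaining claims follow. ∎

## C. Properties of Flag Matroids

### C.1. Proof of Lemma 3.2

**(a) implies (b).** Let $G(\pi)$ be the contender for the order $\pi$. It dominates every admissible list and has no admissible improving swap. Define $r_k(U)=\max_{b\in\mathcal F}|b[k]\cap U|$. If $U_x$ is the set of items better than $x$ under $\pi$, then
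$$\mathbf 1\{x\in G(\pi)[k]\}=r_k(U_x\cup\{x\})-r_k(U_x).$$

Let $\pi'$ be obtained by exchanging two consecutive items $i,j$ of $\pi$. By this identity, every other item keeps its position, so $G(\pi')$ is $G(\pi)$ or $(i\,j)G(\pi)$. If the lists differ, the swap is improving under $\pi'$, because $G(\pi')$ dominates $G(\pi)$ under $\pi'$.

Now let $a\in\mathcal F$ have no admissible improving swap under $\pi$. Let $\pi_0$ be an order starting with $a_1,\dots,a_K$, so that $G(\pi_0)=a$. Transform $\pi_0$ into $\pi$ by exchanges of consecutive items, each putting a pair in its $\pi$-order. The first change of $G$ along the way would be an admissible swap at $a$ that is improving under $\pi$. Hence $G$ never changes, and $a=G(\pi)$.

**(b) implies (c) and the last claim.** From any admissible list, admissible improving swaps lead to $a^*$. By Assumption 3.2, they do not decrease the reward.

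**(c) implies (a).** Fix $k$ and a top set $U$. Within PBMs of the given order, let $\kappa_m\to\mathbf 1\{m\le k\}$ and $\theta_x\to\mathbf 1\{x\in U\}$. Then $\mu_b\to|b[k]\cap U|$. A list optimal in all these models therefore dominates every admissible list. ∎

### C.2. Proof of Lemma 4.1

We first show that a list $c$ is admissible if each $c[m]$ is a prefix set of some admissible list. Take an order starting with $c_1,\dots,c_K$. Each $c[m]$ is a top set, so the contender has prefix set $c[m]$ for every $m$. It thus equals $c$.

The lemma is immediate for direct tests. Otherwise, let $k$ and $\ell$ be the positions of $i$ and $x$. The list $(i\,y)a$ is admissible by definition. The prefix set of size $m$ of $(x\,y)(i\,y)a$ equals that of $(i\,x)a$ if $k\le m<\ell$, and that of $(i\,y)a$ for all other $m$. All the claims follow. ∎

### C.3. Proof of Proposition 3.3

**(i)** By Gale (1968), for every order some basis $B$ maximizes $|B\cap U|$ for all top sets $U$ at once. Sorting $B$ gives $|a[k]\cap U|=\min(k,|B\cap U|)$, which is the largest possible value.

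**(ii)** Replacing each cap $u_{G,k}$ by $\min_{m\ge k}u_{G,m}$, we may assume that caps are non-decreasing in $k$. Let $a\in\mathcal F$ have no admissible improving swap. Let $x$ be the best item outside $a[k-1]$ whose group $G$ satisfies $|a[k-1]\cap G|<u_{G,k}$. We show that $a_k=x$, which determines $a$ and gives Lemma 3.2(b).

If not, then $x\succ a_k$. Swaps within a group are admissible, so no member of $G\setminus a[k-1]$ is above $x$. Swapping $a_k$ and $x$ raises only the count of $G$. In each affected prefix $m\ge k$, that count becomes $|a[k-1]\cap G|+1\le u_{G,k}\le u_{G,m}$. The swap is admissible and improving, a contradiction.

**(iii)** If $K=L$, floors on prefixes are caps on suffixes. Reversing both the lists and the order preserves improving swaps, so (ii) applies. If $K<L$, the admissible lists are the truncations of the full lists obeying the same floors, and truncation preserves domination.

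**(iv)** Associate with a list the path $z_k=|a[k]\cap G_1|$, whose steps are 0 or 1. Let $z^-$ and $z^+$ be the pointwise minimum and maximum of the admissible paths, and let $z^0$ be the path of the sorted list. Their pointwise median has steps 0 or 1 and lies between $z^-$ and $z^+$. It is therefore the path of an admissible list $a$ that takes the items of each group from best to worst.

For a top set $U$, a prefix of size $k$ with $z$ items of $G_1$ contains at most
$$\min(z,|U\cap G_1|)+\min(k-z,|U\cap G_2|)$$
items of $U$, with equality for $a$. This function of $z$ is concave and maximal at $z^0_k$. The median thus maximizes it on $[z^-_k,z^+_k]$, so $a$ dominates every admissible list. ∎

## D. Technical Lemmas for the Upper Bounds

We condition on the labels. All bounds in this appendix are uniform in them. Note that $f$ is increasing, $f\ge1$, and $\sum_te^{-f(t)}\le2$.

**Lemma D.1 (Concentration).** *For $x\succ y$, $n\ge1$ and $v>0$,*
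$$\mathbb P\big(\text{at some time }N_{xy}=n\text{ and }S_{xy}\le\gamma_{xy}n-v\big)\le e^{-v^2/(2n)}.$$

*Proof.* Given the past, the chosen test, and the fact that it is decisive, the increment of $S_{xy}$ is $\pm1$ with mean at least $\gamma_{xy}$. By Hoeffding's lemma, $\exp(\lambda(\gamma_{xy}N_{xy}-S_{xy})-\lambda^2N_{xy}/2)$ is a supermartingale for $\lambda>0$. Apply Ville's inequality with $\lambda=v/n$. ∎

A pair $x\succ y$ is *lagging* if $N_{xy}\ge1$ and $S_{xy}<\gamma_{xy}N_{xy}/2$. Let $\tau$ be the supremum of the counts $N_{xy}$ at which a pair is ever lagging, with $\tau=1$ if there is none. Lemma D.1 gives
$$\mathbb E\tau^2\le1+L^2\sum_{n\ge1}n^2e^{-n\varepsilon^2/8}=O(L^2\varepsilon^{-6}).\tag{2}$$

A Verify round is *clean* if no testable pair is lagging at its start. Every testable pair then has a statistic of the correct sign, and every arc has $S_{ij}>0$. By Lemma 3.2, the leader is $a^*$. Moreover $Q_{ij}=\{x\in V_i(a^*):x\succ j\}$, so the pivot $p(i,j)$ depends only on the labels.

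Let $Z$ count the Refresh, Move and non-clean Verify rounds up to $T$.

**Lemma D.2 (Search).** $\mathbb EZ=O\big(L^2\varepsilon^{-1}\sqrt{f(T)}+L^6\varepsilon^{-9}\big)$.

*Proof.* Call such a round a *success* if its test is decisive and, in a Verify round, direct. Each is a success with conditional probability at least $\varepsilon/2$. So $\mathbb EZ$ is at most $2/\varepsilon$ times the expected number of successes, which we count by type.

*Refresh.* There are at most $\lceil\sqrt{f(T)}\rceil$ successes per pair.

*Move.* At most $L^2\tau$ successes start with $N_{ij}\le\tau$. In any other success, the pair is lagging neither before nor after the test. Then $S_{ij}\le0$ forces $j\succ i$, and the leader makes an improving swap. Such a swap increases the integer $\sum_k\sum_U|a[k]\cap U|\in[0,L^3]$, where $U$ ranges over top sets. The leader changes in other ways at most $L^2\tau$ times. Hence there are at most $L^2\tau+(L^2\tau+1)L^3$ successes.

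*Non-clean Verify.* A testable pair is lagging and has count at least $\sqrt{f(t)}$, so $f(t)\le\tau^2$. The served arc therefore has $0<S_{ij}<\tau\sqrt{2N_{ij}}$. Either $N_{ij}\le\tau$, or its pair is not lagging and $|S_{ij}|\ge\varepsilon N_{ij}/2$. In both cases $N_{ij}\le8\tau^2/\varepsilon^2$. Each success increases $N_{ij}$, so there are at most $8L^2\tau^2/\varepsilon^2$ of them.

We conclude with (2). ∎

**Lemma D.3 (Soundness of pivots).** *The expected number of Exploit rounds with $a\ne a^*$ is at most $2L^2/\varepsilon^2$.*

*Proof.* Call an arc $(i,j)$ *inverted* if $j\succ i$. If $a\ne a^*$, some arc is inverted by Lemma 3.2, and hence so is some arc of $H(a)$. Choose an inverted $(i,j)\in H(a)$ whose endpoint $j$ is best possible. In an Exploit round, this arc is settled.

Suppose all confirmations are correct. Then the pivot $p$ satisfies $p\succ j\succ i$. Since $(i,p)$ is an arc, $H(a)$ contains a path from $i$ to $p$. The first vertex on this path that is at least as good as $p$ ends an inverted arc of $H(a)$. It is better than $j$, a contradiction.

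So some $y$ is confirmed over some $x\succ y$. For a given pair and round $t$, apply Lemma D.1 with $v=\gamma_{xy}n+\sqrt{2nf(t)}$. The probability is at most
$$\sum_{n\ge1}e^{-f(t)-n\varepsilon^2/2}\le2e^{-f(t)}/\varepsilon^2 .$$
Sum over $t$ and over at most $L^2/2$ pairs. ∎

Let $F$ be $f(T)+1$ plus the bound of Lemma D.2. Then $F\le\log T+M\sqrt{\log T}$.

**Lemma D.4 (Budget of a pair).** *Let $x\succ y$. The expected sum of $d_{xy}(\cdot)$ over all tests of $x$ and $y$ up to $T$ is at most $4F/\gamma_{xy}$.*

*Proof.* This expected sum is the expectation of the final value of $S_{xy}$. When the pair is tested in a clean round, it is not lagging and $x$ is not confirmed over $y$. Thus
$$S_{xy}^2<2N_{xy}f(T)\le4S_{xy}f(T)/\gamma_{xy},$$
which gives $S_{xy}<4f(T)/\gamma_{xy}$. After the last such round, $S_{xy}$ changes only in rounds counted by $Z$. Its final value is therefore at most $4f(T)/\gamma_{xy}+1+Z$. Take expectations and use $\gamma_{xy}\le1$. ∎

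## E. Proofs of the Upper Bounds

Each round costs at most $K$. By Lemmas D.2 and D.3, the rounds other than clean ones cost at most $M\sqrt{\log T}$ in total. Let $n_{ij}$ be the expected number of clean rounds serving $(i,j)$, given the labels.

### E.1. Proof of Theorem 5.1 (Generic Models)

The direct test is chosen with probability at least $1/2$, so Lemma D.4 gives $n_{ij}\le8F/(d_{ij}(a^*)\gamma_{ij})$. A round serving $(i,j)$ displays $a^*$ with probability at least $1/4$. It therefore costs at most $\frac34\bar\Delta_{ij}$ in expectation. Summing over arcs gives the theorem. ∎

### E.2. Proof of Theorem 5.2 (PBM and CM)

Let $\chi_i=\chi(a^*,k)$, where $k$ is the position of $i$, and put $w_{ij}=\chi_in_{ij}$. By Lemma 4.1 and (1), a list displayed in a clean round serving $(i,j)$ has gap at most $\chi_i\theta_{ij}$. Clean rounds thus cost at most $\sum w_{ij}\theta_{ij}$.

By Lemmas 3.1 and 4.1, a test of $x\succ y$ at $i$ has $d_{xy}\ge\chi_i\theta_{xy}/2$. Each side of the coin has probability $1/2$, and $\gamma_{xy}\ge\theta_{xy}/2$. Lemma D.4 then yields
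$$w_{ij}\le\frac{32F}{\theta_{ij}^2},\qquad\qquad\sum_{i:\ p(i,j)=p}w_{ij}\le\frac{32F}{\theta_{pj}^2}\quad\text{for all }p\succ j.\tag{3}$$
The first inequality proves the first bound of the theorem.

For the second bound, fix $s\in\{1,2,4,\dots\}$ and consider the arcs of $H(a^*)$ with $s\Delta\le\theta_{ij}<2s\Delta$. Put $D=s^{2/3}$. Call such an arc *shared* if $Q_{ij}\neq\emptyset$, its pivot $p$ has label at most $1/D$, and $\theta_{pj}>D\Delta$. We now take expectations over the labels.

*Unshared arcs.* Fix $i$. The integers $n=|Q_{ij}|$ are distinct for distinct $j$. They are smaller than $2s$, since $\theta_{ij}\ge(n+1)\Delta$. No member of $Q_{ij}$ has label at most $1/D$ with probability $(1-1/D)^n$, read as 1 for $n=0$. For $n\ge1$ the pivot is uniform on $Q_{ij}$, and at most $D$ members satisfy $\theta_{pj}\le D\Delta$. The expected number of unshared arcs leaving $i$ is therefore at most
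$$\sum_{n\ge0}(1-1/D)^n+\sum_{1\le n<2s}\frac Dn\le D(2+\log2s).$$
By (3), each costs at most $32F/(s\Delta)$. Summing over $i$ gives at most $32F(L/\Delta)\,s^{-1/3}(2+\log2s)$.

*Shared arcs.* Fix $j$ and group the arcs ending at $j$ by pivot. A given item has label at most $1/D$ with probability $1/D$. By (3), the expected cost is at most
$$\sum_{p:\ \theta_{pj}>D\Delta}\frac1D\cdot2s\Delta\cdot\frac{32F}{\theta_{pj}^2}\le\frac{64Fs}{D\Delta}\sum_{r\ge0}\frac1{(D+r)^2}\le\frac{128Fs}{D^2\Delta}=\frac{128F}{\Delta}\,s^{-1/3}.$$

Summing over $j$, and then over $s=2^r$, the clean rounds cost at most
$$\frac{32FL}{\Delta}\sum_{r\ge0}2^{-r/3}\big(6+(r+1)\log2\big)\le\frac{1500\,FL}{\Delta},$$
since the series is less than 46. Finally $\Delta\ge\varepsilon$ by Appendix B, so the remainder has the stated form. ∎

## F. Proofs of the Lower Bounds

Let $T_a$ count the displays of $a$ up to $T$. For two models with independent clicks, put $\mathrm{KL}_a=\sum_k\mathrm{kl}(\rho(a,k),\rho'(a,k))$, where $\mathrm{kl}$ is the Bernoulli divergence. We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and the standard change of measure (Lai and Robbins, 1985; Graves and Lai, 1997).

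**Lemma F.1.** *Let $\rho,\rho'$ be generic models with independent clicks and no common optimal admissible list. Every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{a\in\mathcal F}\mathbb E_\rho[T_a]\,\mathrm{KL}_a\ge1 .$$

*Proof.* The sum is the divergence between the two laws of the history. Consider the event that more than half of the displayed lists are optimal for $\rho$. Its probability tends to 1 under $\rho$, and is $o(T^{\alpha-1})$ under $\rho'$ for every $\alpha>0$. Apply the data-processing inequality to this event and let $\alpha\to0$. ∎

### F.1. Proof of Theorem 5.3 (Near Ties)

Call the items $1,\dots,K$ *regular* and the others *guests*. In an admissible list, the positions above the guest hold $1,2,\dots$ in this order. The only admissible list without a guest is $a^*=(1,\dots,K)$. Every other admissible list has gap at least $g$.

Fix a regular item $i$ and a guest $j$. We build a model in which $j$ beats $i$, but where the learner can hardly notice this unless $a_i=j$.

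*The order and the scores.* Let $\succ'$ rank the other regular items first, then $j$, then $i$, then the other guests. Domination below refers to $\succ'$. In every list $a$, admissible or not, give each displayed item a score in $\{0,1\}$:

- The other regular items score 1, and the other guests score 0.
- If exactly one of $i,j$ is displayed, it scores 1 if and only if $a$ shows a guest other than $j$ or $a\trianglerighteq a^*$.
- If both are displayed, the scores of $(i,j)$ are $(1,0)$ when $a\in\mathcal F$ and $a_i\ne j$, and $(0,1)$ otherwise.

*Claim 1. If $a\in\mathcal F$ and $a_i\ne j$, regular items score 1 and guests score 0.*

Only the case where exactly one of $i,j$ is displayed needs checking. If it is $i$, then $a$ shows another guest or equals $a^*$, so $i$ scores 1. If it is $j$, at position $k\neq i$, then $i>k$ because $1,\dots,k-1$ are displayed. So $a^*[k]$ contains $k$ of the other regular items, while $a[k]$ contains $k-1$. Hence $a$ does not dominate $a^*$. It shows no other guest, so $j$ scores 0.

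*Claim 2. An improving swap does not decrease the total score.*

The total is $r+e$, where $r$ counts the other regular items displayed and $e\in\{0,1\}$ is the joint contribution of $i$ and $j$. Let $n$ count the displayed items among $i,j$. Neither $r$ nor $r+n$ can decrease. If $r$ increases or $e=0$, we are done. Otherwise $r$ is unchanged and $n\ge1$. If $n=2$ after the swap, then $e$ stays 1. If $n=1$ before and after, the number of other guests is unchanged and domination of $a^*$ is preserved. Again $e$ stays 1.

*Claim 3. In a test of $x\succ'y$, the expected score of $x$ is at least that of $y$, counting undisplayed items as 0.*

This is clear if $x$ is one of the other regular items or $y$ is one of the other guests. It remains to treat $(x,y)=(j,i)$. If only one of them is displayed, the list showing $j$ dominates the list showing $i$ and has the same other guests, so the claim holds.

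If both are displayed, it suffices that one of the two lists gives $(i,j)$ the scores $(0,1)$. This holds if one list is inadmissible. Suppose both are admissible, and let $k$ be the higher of the two positions. The items above it are $1,\dots,k-1$, so $i\ge k$. The list showing $i$ at position $k$ requires $i\le k$. Hence $k=i$, and the other list has $a_i=j$.

*The alternative model.* Let $z(a,k)$ be the score of $a_k$. Put $\phi(x)=1-x/L$, and define $\phi'$ in the same way from the ranks under $\succ'$. Take independent clicks with
$$\rho'(a,k)=\tfrac12-g+g\,z(a,k)+\eta\big(\phi'(a_k)-\phi'(k)+\phi(k)\big).$$
Terms that depend only on $k$ cancel in tests and in reward differences. The term $\eta\phi'(a_k)$ is monotone in reward and makes identifiability strict. By Claims 2 and 3, $\rho'$ is generic for $\succ'$. The list $(i\,j)a^*$ is admissible and strictly better than $a^*$ under $\rho'$, so Lemma F.1 applies.

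*Divergences.* The two models agree on $a^*$. On other admissible lists, the $\eta$-terms differ by at most $2\eta$ per position. By Claim 1, the remaining terms differ only when $a_i=j$, and then by $g$ in at most two positions. Since $\rho'(1-\rho')\ge1/6$,
$$\mathrm{KL}_a\le24g^2\,\mathbf 1\{a_i=j\}+48K\eta^2 .$$

Each admissible $a\ne a^*$ satisfies $a_i=j$ for exactly one choice of $(i,j)$. Its divergences to the $K(L-K)$ alternatives thus sum to at most $24g^2+48K^2L\eta^2\le25g^2$. Adding the inequalities of Lemma F.1 gives
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{a\ne a^*}\mathbb E[T_a]\ge\frac{K(L-K)}{25g^2}.$$
Each of these displays costs at least $g$. ∎

### F.2. Proof of Theorem 5.4 (Contenders)

Let $b$ be a contender with $\Delta_b>0$. Note that $\Delta_b\le3K/8$. For $h$ slightly larger than $\Delta_b/K$, define
$$\rho'(a,k)=\rho(a,k)+h\,\mathbf 1\{a\trianglerighteq b\}.$$

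An improving swap cannot decrease the indicator, so Assumption 3.2 holds. In a test of two displayed items, the increment cancels within each list. In a test of $x\succ y$ where only one is displayed, the list showing $x$ dominates the other, so $d_{xy}$ does not decrease. Hence $\rho'$ is generic.

Among admissible lists, only $b$ is modified, and it becomes the unique optimum. As $h\downarrow\Delta_b/K$, the click probabilities of $b$ tend to values in $[1/8,7/8]$, so the limit of $\mathrm{KL}_b$ is at most $\frac{64}7\Delta_b^2/K$. Lemma F.1 gives
$$\liminf_{T\to\infty}\frac{\mathbb E[T_b]}{\log T}\ge\frac K{10\Delta_b^2}.$$
Multiply by $\Delta_b$ and sum over $b$. Each term is at least $8/30>1/4$. ∎

### F.3. Proof of Corollary 5.5 (Dichotomy)

An admissible swap that changes a list of $\mathcal F^m$ involves two items of the same copy. So property (b) of Lemma 3.2 passes from $\mathcal F$ to $\mathcal F^m$, and Theorem 5.2 gives the first statement.

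Otherwise, some order has two contenders in $\mathcal F$. Use that order in each copy, and rank the copies one after another. If an admissible page dominates another, then it does so section by section. To see this, take a prefix ending in a given section and a top set ending in the same copy. The $2^m$ concatenations of the two contenders are therefore contenders.

Choose decreasing $\kappa$ in $(1/2,1)$, and $\theta$ in $(1/4,1/2)$ consistent with the order and with gaps larger than $1/(8mL)$. These parameters form a non-empty open set, and distinct lists have distinct reward polynomials. We can thus choose them so that all rewards differ. At least $2^m-1$ contenders are then suboptimal, and Theorem 5.4 applies. ∎

### F.4. Proof of Corollary 5.6 (Proportional Quotas) and Remark 5.4

Let $L=6m$, and name the groups $A,B,C$ by decreasing share. Put items congruent to $1,2$ modulo 6 in $B$, those congruent to $3$ in $C$, and the others in $A$. Take
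$$\theta_x=\frac12-\frac x{4L},\qquad\kappa_k=1-\frac k{2L}.$$
Then $\Delta=1/(4L)$, and all click probabilities lie in $[1/8,1/2]$.

*One section.* For $m=1$, the lists $v=(1,4,3,5,2,6)$ and $v'=(1,4,5,2,3,6)$ are admissible. They are incomparable, since $v$ has the better prefix of size three and $v'$ the better prefix of size four.

In any admissible list, the first two items include exactly one from $A$. The first three have composition $ABC$ or $AAB$, and the first four have composition $AABC$ or $AABB$. If $C$ occurs among the first four, the list is dominated by $v$. Otherwise it is dominated by $v'$.

*Several sections.* The quotas are periodic, and exact at multiples of 6. A contender shows each group from best to worst, so its section $s$ holds the items $6s-5,\dots,6s$. The contenders are thus exactly the $2^m$ concatenations of shifted copies of $v$ and $v'$.

The reward is a constant plus $\sum_kk\,a_k/(8L^2)$. The sum is 84 for $v$ and 83 for $v'$, and shifting preserves the difference. A contender with $r$ copies of $v'$ therefore has gap $r/(8L^2)\le1/(48L)$. In Theorem 5.4, each of the $2^m-1$ terms is at least $4L^2=L/\Delta$. The statement on floors alone or caps alone follows from Proposition 3.3 and Theorem 5.2.

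*Remark 5.4.* Add $h\,\mathbf 1\{a\trianglerighteq b\}$ to the last position only, with $\Delta_b<h<1/(24L)$. The reward stays monotone. Every $d_{xy}$ is at least $1/(8L)$ in this PBM and changes by at most $h/2$, so the model stays generic. Now $\mathrm{KL}_b\le10h^2$. Letting $h\downarrow\Delta_b$ in the argument of Appendix F.2 gives
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_b\frac1{10\Delta_b}\ge4L\,\big(2^{L/6}-1\big).\qquad∎$$
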